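# Preserving Revenue under Arbitrarily Correlated Market Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows a population of distinct combinatorial valuations, but only a random subset of the population comes to her auction and she cannot tell who is who. We determine, up to a constant factor, how much revenue she can guarantee. Suppose the distribution of the subset is commonly known and retains a $\mu$ fraction of the population's welfare in expectation. We show that an anonymous, Bayesian incentive-compatible, ex post individually rational auction earns an $\Omega(\mu^2)$ fraction of the population's welfare. The valuations and the correlations in participation are arbitrary, and the constant is absolute. The order $\mu^2$ is optimal, and dominant-strategy mechanisms admit no positive guarantee that depends on $\mu$ alone.

Our main tool is a *ticket auction*, in which truthful bidding is dominant and each bidder also stakes his chance of admission on which members of the population are missing among his rivals. For gross-substitutes valuations, an auction with our guarantee can be learned from samples in polynomial time.

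## 1 Introduction

Customers seldom leave a market one at a time and for unrelated reasons. A plant closure removes a town's buyers together. A merger removes one firm because another stays. A new technology removes the buyers who can adopt it. A seller who plans for a smaller market must therefore plan for correlated departures.

Balcan, Prasad, and Sandholm [2] introduced a multi-item model of this problem. The seller knows a set $S$ of valuations, a random subset $S_0\sim D$ participates, and revenue is compared with the efficient welfare $W(S)$ of the whole population. Suppose $\mathbb E[W(S_0)]=\mu W(S)$. Under an assumption called winner monotonicity, their guarantee for a general distribution $D$ (their Theorem C.2) is

$$\Omega\left(\frac{\mu^2}{k^{1+\log_{1/\gamma}(4/\mu)}}\right)W(S).$$

Here $k$ and $\gamma<1$ are parameters of the population, and $k$ is at least the number of winners. This guarantee vanishes in large markets, even when half of the welfare survives.

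Does surviving welfare always imply surviving revenue, whatever the size of the market and the pattern of departures? We show that it does.

### 1.1 Summary of contributions

In a ticket auction each bidder submits a valuation and picks a ticket from a public menu. The ticket specifies a random entry fee as a function of the other bids. Reporting the true valuation is dominant. No bidder is subsidized, and no bidder ever pays more than his bid for what he receives. Beliefs matter only for the choice of ticket.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $S$ be any finite set of distinct combinatorial valuations, and let $D$ be any distribution on $2^S$ with $\mathbb E_{S_0\sim D}[W(S_0)]\ge\mu W(S)$. Suppose that $S$ and $D$ are commonly known and that a participant's only private information is his valuation. Then some ticket auction has expected revenue at least*

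$$c\,\mu^2\,W(S).$$

In particular, if every member participates with marginal probability at least $p$, the seller keeps $\Omega(p^2)W(S)$ under any correlation.

Theorem 1.1 removes both the denominator and the monotonicity assumption from the bound of [2]. It uses a weaker solution concept, since the choice of ticket is Bayesian. Section 3 shows that the denominator cannot be removed for dominant-strategy mechanisms, and that no Bayesian, ex post individually rational mechanism improves on the order $\mu^2$. We have not optimized $c$, and our proof gives a very small value.

We prove two further results. If each bidder also has $q$ bits of private information about who participates, with a known joint distribution, the seller keeps an $\Omega(\mu^2/(q+\log(2/\mu)))$ fraction (Theorem 4.8). For gross substitutes, an auction with the guarantee of Theorem 1.1 can be learned from samples in polynomial time (Theorem 5.1).

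**Techniques.** Member $i$ knows one thing that the seller would like to charge him for: none of his rivals is $i$. We therefore sell a bet on the absence of $i$, with winnings and losses paid in probability of admission. The obstacle is correlation. A high-value bidder may know that some low-value member is absent, and take that member's cheaper bet. Three ideas lead to the theorem.

1. We set the odds on each member by forecasting his presence from the cheaper members only. The bets become orthogonal, so each bidder has a significant edge on only a few cheaper ones.
2. This alone loses a factor $\log(1/\mu)$. We recover it by letting bidders combine a randomly limited number of bets.
3. Bets require a bound on each member's surplus, and the bounds must sum to at most $W(S)$. Complementarities can prevent this. We show that either a random half of the market reveals a bundling on which such bounds are useful, or a randomly perturbed $\lambda$-auction already earns $\Omega(\mu^2)W(S)$.

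### 1.2 Related work

*Shrinking markets.* The model and benchmark are from [2], which is the closest earlier work. Dobzinski and Uziely [7] study the departure of one bidder from a single-item auction with correlated values.

*Correlation and anonymity.* Screening bidders by bets on their rivals' reports is due to Crémer and McLean [5], and Fu et al. [8] extend it to sellers who have samples. These mechanisms extract the full surplus under conditions on beliefs, but they can charge a bidder far more than his value. Limited liability can destroy full extraction [18]. Fu, Liaw, Lu, and Tang [9] show that Bayesian mechanisms can greatly outperform dominant-strategy ones even under ex post individual rationality. Tzamos and Wilkens [20] bound the cost of anonymity for dominant-strategy auctions, and Deb and Pai [6] show how symmetric Bayesian auctions can discriminate. Both fix the set of bidders. Our bets also resemble probabilistic verification [4], although the seller has no verification technology.

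*Tools.* We build on $\lambda$-auctions [12]. Surcharges on VCG or affine-maximizer payments appear in [3, 14, 19], and randomly scaled prices in [1, 14]. We also use random sampling of bidders [10], a perturbation in the spirit of the isolation lemma [15], and the boosting algorithm for multicalibration [11].

## 2 Problem formulation

There are $m$ items. The population $S=\{1,\dots,n\}$ has pairwise distinct valuations $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. For $T\subseteq S$, let $W(T)$ be the maximum of $\sum_{i\in T}v_i(B_i)$ over disjoint bundles $B_i$. For a family $\mathcal B$ of bundles, $W_{\mathcal B}(T)$ is the same maximum with each $B_i\in\mathcal B\cup\{\emptyset\}$. We write $T-i$ and $T+i$ for removal and insertion. Throughout, $W(S)>0$ and $0<\mu\le1$.

The set $S_0\sim D$ participates. The seller sees bids but not identities. Bidders are risk neutral with quasilinear utility, bid once, and do not collude. Participant $i$ has belief $D(\cdot\mid i\in S_0)$.

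**Base auctions.** A *base auction* is a $\lambda$-auction whose boost $\lambda(\alpha)\in\mathbb R\cup\{-\infty\}$ depends only on the collection of nonempty bundles sold in the allocation $\alpha$. The boost must be finite when nothing is sold, and must not decrease when a bundle is withdrawn from sale. On a set $T$ of bids the auction selects an allocation attaining

$$\Psi(T)=\max_\alpha\Big(\sum_{i\in T}v_i(\alpha_i)+\lambda(\alpha)\Big),$$

with a fixed tie-breaking rule. The *rent* of bidder $i$ is $r_i=\Psi(T)-\Psi(T-i)$, and he pays $v_i(\alpha_i)-r_i$. Rents and payments are nonnegative. An absent member has rent $0$.

**Ticket auctions.** A *ticket* maps the other bidders' bids to a distribution over entry fees $f\in[0,\infty]$. A *ticket auction* consists of a base auction and a finite menu of tickets. Each bidder submits a bid and a ticket. The base auction is run on all the bids, and a fee $f$ is drawn for each bidder from his ticket. If his reported rent is at least $f$, he receives his bundle and pays the base payment plus $f$. Otherwise he receives nothing and pays nothing, and his bundle stays unsold.

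We allow one preliminary step. The seller may toss public coins, and may set aside a random subset of the participants, chosen independently of the bids. Those set aside receive nothing and pay nothing, and their bids are announced. The base auction and menu for the remaining bidders may depend on the coins and the announced bids.

**Proposition 2.1.** *In a ticket auction, truthful bidding maximizes a bidder's utility for every choice of ticket, all actions of the others, and all coin tosses. A truthful bidder who is not set aside obtains $(r_i-f)^+$.*

*Proof.* A bidder who is set aside is indifferent. For any other bidder, fix the other bids $R$. Let $P(B)$ be $\Psi(R)$ minus the maximum of the others' bids plus $\lambda$ over allocations that give him $B$. The base auction gives him a bundle maximizing his bid minus $P(B)$. It charges $P(B)$, and the maximum is his reported rent. His fee does not depend on his bid. So he receives the option that is best according to his bid, among leaving and buying some $B$ at price $P(B)+f$. $\square$

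A bidder's outcome does not depend on the other bidders' tickets. Hence truthful bids, together with tickets that maximize expected utility, form a Bayes–Nash equilibrium. Our bounds hold for every such choice of tickets. If the seller chooses the best ticket on behalf of each reported valuation in $S$, she obtains a direct mechanism that is Bayesian incentive compatible and ex post individually rational.

## 3 Some revenue loss is unavoidable

Consider any direct mechanism, possibly randomized and possibly paying subsidies. It is *anonymous* if a bidder's outcome distribution depends only on his bid and the multiset of other bids. It is *ex post individually rational* if, at every bid profile, a bidder's expected payment is at most his expected reported value.

**Theorem 3.1.** *For all $\mu\in(0,1)$ and $\eta>0$ there are a unit-demand population $S$ and a distribution $D$ with $\mathbb E[W(S_0)]=\mu W(S)$ on which every anonymous, ex post individually rational mechanism earns*

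1. *at most $(\mu^2+\eta)W(S)$ if it is Bayesian incentive compatible, and*
2. *at most $\eta W(S)$ if it is dominant-strategy incentive compatible.*

*Proof.* There are $h$ levels and $n$ identical items. Level $l$ has $N^l$ members, where $N\ge2$, with distinct values $w_i\in[N^{-l},(1+1/N)N^{-l}]$ for one item. Thus $W(S)\ge h$. Members participate independently with probability $\mu$.

For $R\subseteq S-j$, let $x_j(R)$ and $t_j(R)$ be the winning probability and expected payment of a bidder who bids $w_j$ against $R$. Let $\bar x_j=\mathbb E[x_j(S_0-j)]$. Let $x^*_l$ be the largest $\bar x_j$ in level $l$, and set $x^*_{h+1}=0$.

(1) Let $i$ be in level $l<h$, and let $j$ attain $x^*_{l+1}$. By bidding $w_j$, member $i$ obtains at least $(w_i-w_j)x_j(R)$ when his rivals $R$ exclude $j$, and at least $0$ otherwise. A set $R$ avoiding both $i$ and $j$ is equally likely to be $S_0-i$ and $S_0-j$. So his interim utility satisfies

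$$U_i\ge(w_i-w_j)\,\mathbb E\big[x_j(S_0-j)\,\mathbf 1\{i\notin S_0\}\big].$$

We have $w_i-w_j\ge(1-2/N)N^{-l}$. The absent fraction of level $l$ differs from $1-\mu$ by at most $N^{-1/2}$ in expected absolute value. Hence the utilities in level $l$ sum to at least $(1-\mu)x^*_{l+1}-o(1)$ as $N\to\infty$. This also holds for $l=h$. The revenue is therefore

$$\mu\sum_i(w_i\bar x_i-U_i)\le\mu\sum_{l=1}^h\big(x^*_l-(1-\mu)x^*_{l+1}\big)+o(1)\le\mu+\mu^2h+o(1).$$

(2) For fixed $R$, the pairs $(x_j(R),t_j(R))_{j\notin R}$ form a truthful, individually rational mechanism for one buyer. A posted price is optimal for one buyer [16], so

$$\sum_{j\notin R}t_j(R)\le\max_w\, w\,|\{j:w_j\ge w\}|\le3.$$

Since $D(R+j)=\frac{\mu}{1-\mu}D(R)$, the revenue is at most $3\mu/(1-\mu)$.

Taking $h$ large and then $N$ large proves both claims. $\square$

## 4 Main revenue guarantee

We first show how to turn bounded rents into entry fees. We then construct base auctions to which this applies.

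**Theorem 4.1.** *There is an absolute constant $\varepsilon_0\in(0,1/30]$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose the rents of a base auction on $S_0\sim D$ always satisfy $r_i\le u_i$, where the $u_i$ are fixed numbers with $\sum_iu_i\le V$. If $\mathbb E[\sum_ir_i]\ge6\varepsilon V$, then a randomly chosen menu of tickets collects expected fees of at least $\varepsilon^2V/25$.*

Set

$$\beta=\varepsilon^{3/4},\qquad\delta=\varepsilon^7,\qquad L=2\varepsilon^{-7},\qquad K=\lceil\ln(L\varepsilon^{-3})\rceil.$$

Choose $\varepsilon_0$ so that $30K^2\varepsilon^{1/4}\le1$ for all $\varepsilon\le\varepsilon_0$. In particular $K\beta\le1$.

Members with $u_i=0$ play no role in the menus or their analysis. Number the others so that $0<u_1\le u_2\le\cdots$, and put $y_i=r_i/u_i\in[0,1]$.

### 4.1 Forecasts and bets

For any collection of bids, let $X_j\in\{0,1\}$ indicate that it contains $v_j$. Functions of bids are evaluated at $S_0$ unless another argument is shown. A *forecast* for $j$ is a function $\pi_j(X_1,\dots,X_{j-1})\in[0,1]$. It defines the *stake*, *bonus*, *loss*, and *net gain* of bet $j$:

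$$s_j=\min\{1,\beta/\pi_j\},\qquad b_j=s_j\pi_j=\min\{\pi_j,\beta\},\qquad\ell_j=s_jX_j,\qquad d_j=b_j-\ell_j.$$

Here $s_j=1$ if $\pi_j=0$. We call the forecasts *calibrated* if $|\mathbb E[(X_j-\pi_j)\tau]|\le\delta$ for every $j$ and each of the tests

$$\tau\in\Big\{\frac{\varepsilon}{\pi_j+\varepsilon},\ s_j\Big\}\cup\{s_jd_k,\ s_j\ell_k:k<j\}\cup\{s_j\ell_k\ell_l:l<k<j\}.\tag{1}$$

Each test is a function of $X_1,\dots,X_{j-1}$ with values in $[-1,1]$. So the forecasts $\pi_j=\mathbb E[X_j\mid X_1,\dots,X_{j-1}]$, extended arbitrarily off the support, are calibrated. We allow the error $\delta$ for use in Section 5.

Fix calibrated forecasts. The tests $s_jd_k$ give $|\mathbb E[d_jd_k]|\le\delta$ for $j\ne k$. For $l<k<j$ we obtain in turn $\mathbb E[\ell_l]\le\beta+\delta$, then $\mathbb E[\ell_k\ell_l]\le\beta^2+2\delta$, and then

$$\mathbb E[\ell_j\ell_k\ell_l]\le\beta^3+3\delta\le4\varepsilon^{9/4}.\tag{2}$$

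Bidder $i$'s bets are settled on his rivals $S_0-i$. The ordering of the members ensures that

$$b_j(S_0-i)=b_j\ \ (j\le i),\qquad\ell_j(S_0-i)=\ell_j\ \ (j<i),\qquad\ell_i(S_0-i)=0.\tag{3}$$

For each $i$, let $N_i$ be any set with

$$\{j:\mathbb E[y_id_j]>2\varepsilon^3\}\subseteq N_i\subseteq\{j:\mathbb E[y_id_j]>\varepsilon^3\}.$$

Discard bet $j$ if $j\in N_i$ for some $i$ with $u_i\ge Lu_j$. Let $C$ be the set of remaining bets.

**Lemma 4.2.** $\sum_{j\notin C}u_j\le\varepsilon V$.

*Proof.* By Cauchy–Schwarz and $|d_j|\le1$,

$$|N_i|^2\varepsilon^6\le\Big(\mathbb E\Big[y_i\sum_{j\in N_i}d_j\Big]\Big)^2\le\mathbb E\Big[\Big(\sum_{j\in N_i}d_j\Big)^2\Big]\le|N_i|+|N_i|^2\delta.$$

Hence $|N_i|\le2\varepsilon^{-6}$. The bets discarded on account of $i$ have total weight at most $2\varepsilon^{-6}u_i/L=\varepsilon u_i$. $\square$

By (3), a member cannot lose his own bet. We next show that these riskless bonuses are valuable in total. Define

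$$g_i=\tfrac4{15}\,u_i\,\mathbb E\big[b_iy_i^{5/4}\big].$$

**Lemma 4.3.** $\sum_{i\in C}g_i\ge\frac4{15}\varepsilon^2V$.

*Proof.* If $\pi_iy_i<\varepsilon$, then $y_i(\pi_i+\varepsilon)\le2\varepsilon$. Also $y_i=0$ unless $X_i=1$. The first test in (1) therefore gives

$$\mathbb E\big[y_i\mathbf 1\{\pi_iy_i<\varepsilon\}\big]\le2\,\mathbb E\Big[\frac{\varepsilon X_i}{\pi_i+\varepsilon}\Big]\le2(\varepsilon+\delta)\le4\varepsilon.$$

If $\pi_iy_i\ge\varepsilon$, then $y_i\ge\varepsilon$, so $b_iy_i^{1/4}\ge\min\{\pi_iy_i,\beta\varepsilon^{1/4}\}\ge\varepsilon$. Thus

$$\mathbb E[b_iy_i^{5/4}]\ge\varepsilon(\mathbb E[y_i]-4\varepsilon).$$

By Lemma 4.2, $\sum_{i\in C}u_i\mathbb E[y_i]\ge5\varepsilon V$. Multiply the last display by $\frac4{15}u_i$ and sum over $C$. $\square$

### 4.2 Two ways to sell bets

Tickets are indexed by sets $J\subseteq C$ with $|J|\le K$. As functions of the rivals' bids, define

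$$z_J=\Big(2-\sum_{j\in J}\ell_j\Big)^+,\qquad\phi_J=\frac13\Big(z_J+\sum_{j\in J}b_j\Big).$$

Since $K\beta\le1$, we have $\phi_J\in[0,1]$. In both menus below, ticket $J$ has a finite fee with probability $\phi_J$ and an infinite fee otherwise. The empty ticket has $\phi_\emptyset=2/3$.

* **Capacity menu.** Announce a uniformly random $k\in\{1,\dots,K\}$ and offer the tickets with $|J|\le k$. The fee is $0$ with probability $z_J/3$. For each $j\in J$, with probability $b_j/3$ the fee is $u_jZ^4$, where $Z$ is uniform on $[0,1]$.
* **Flat-fee menu.** Announce $t$ drawn with density $1/(Kt)$ on $[Le^{-K},L]$ and offer all the tickets. The finite fee is $t\sigma_J$, where $\sigma_J=\max_{j\in J}u_j$ and $\sigma_\emptyset=0$.

Utilities and fees below are averaged over $S_0\sim D$ and count as zero when the member is absent. This rescaling does not change his best tickets. His largest possible gain from cheaper bets, before fees, is

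$$a_i=\max\big\{\mathbb E[r_i(\phi_J-\tfrac23)]:J\subseteq C\cap\{1,\dots,i-1\},\ |J|\le K\big\}\ge0.$$

The first menu does well when $a_i$ is small, and the second when it is large.

**Lemma 4.4.** *Under the capacity menu, each $i\in C$ pays expected fees of at least $\frac14(g_i-a_i/K)$.*

*Proof.* A bidder with rent $r\le u_j$ who faces the fee $u_jZ^4$ enters when $Z\le(r/u_j)^{1/4}$. Integrating over $Z$, his expected fee is $\frac15u_j(r/u_j)^{5/4}$, and his expected utility is four times that amount.

The utility of ticket $J$ to member $i$ is

$$U(J)=\tfrac13\mathbb E[r_iz_J(S_0-i)]+\sum_{j\in J}g_{ij},\qquad g_{ij}=\tfrac13\mathbb E\big[b_j(S_0-i)(r_i-u_jZ^4)^+\big].$$

By (3), $g_{ii}=g_i$, and $U(J+i)=U(J)+g_i$ whenever $i\notin J$. Removing a bet cannot decrease $z_J$, so $U(J-j)\ge U(J)-g_{ij}$. If $j\ge i$, then $r_i\le u_j$, so a ticket containing $j$ costs him at least $g_{ij}/4$ in fees.

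Fix $k$ and let $J$ be his chosen ticket. There are three cases.

* If $i\in J$, he pays at least $g_i/4$.
* If $i\notin J$ and $J$ contains some $j>i$, then $U(J)\ge U(J-j+i)$ forces $g_{ij}\ge g_i$. Again he pays at least $g_i/4$.
* Otherwise $J\subseteq\{1,\dots,i-1\}$. Call such a $k$ *bad*.

Let $M(k)$ be the best utility of a ticket contained in $\{1,\dots,i-1\}$ with at most $k$ bets. The function $M$ is nondecreasing, and $M(K)-M(0)\le a_i$. If $k$ is bad, then $M(k)\ge M(k-1)+g_i$, because he could have added his own bet to the ticket attaining $M(k-1)$. So $g_i$ times the number of bad values is at most $a_i$. Averaging over $k$ proves the lemma. $\square$

**Lemma 4.5.** *Under the flat-fee menu, each $i$ pays expected fees of at least $a_i/K-2K^2\varepsilon^{9/4}u_i$.*

*Proof.* Let

$$F_J(t)=\mathbb E[\phi_J(S_0-i)(r_i-t\sigma_J)^+],\qquad F=\max_JF_J.$$

These functions are continuous and piecewise linear. For all but finitely many $t$, every optimal ticket $J$ has $F_J'(t)=F'(t)$, and its expected fee is $-tF_J'(t)$. Averaging over $t$, he pays

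$$\frac{F(Le^{-K})-F(L)}{K}.\tag{4}$$

Since $Le^{-K}\le\varepsilon^3$, the ticket attaining $a_i$ shows that

$$F(Le^{-K})\ge\tfrac23\mathbb E[r_i]+a_i-\varepsilon^3u_i.$$

Now take $t=L$. A ticket with $L\sigma_J\ge u_i$ is worthless to him. In any other ticket, each $j\in J$ has $Lu_j<u_i$. Thus $j<i$, and $j\notin N_i$ because $j$ was not discarded. We have the identity

$$3\phi_J-2=\sum_{j\in J}d_j+\Big(\sum_{j\in J}\ell_j-2\Big)^+.$$

The last term is at most the sum of $\ell_j\ell_k\ell_l$ over triples in $J$. To see this, fix the $\ell_j$ and let $Y$ be a sum of independent Bernoulli variables with these means. Then $(\mathbb EY-2)^+\le\mathbb E(Y-2)^+\le\mathbb E\binom Y3$.

Using (2) and (3), we conclude that

$$F(L)-\tfrac23\mathbb E[r_i]\le\frac{u_i}3\Big(2K\varepsilon^3+4\binom K3\varepsilon^{9/4}\Big)\le K^3\varepsilon^{9/4}u_i.$$

Substitute both bounds into (4). $\square$

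*Proof of Theorem 4.1.* Use the capacity menu with probability $4/5$ and the flat-fee menu with probability $1/5$. The terms $a_i$ in Lemmas 4.4 and 4.5 cancel. By Lemma 4.3, the expected fees are at least

$$\frac15\sum_{i\in C}\big(g_i-2K^2\varepsilon^{9/4}u_i\big)\ge\frac15\Big(\frac4{15}-\frac1{15}\Big)\varepsilon^2V=\frac{\varepsilon^2V}{25}.\qquad\square$$

### 4.3 Markets with a cover

A *cover* for a family $\mathcal B$ of bundles consists of nonnegative item prices $\rho$ and nonnegative numbers $u_i$ such that

$$v_i(B)\le u_i+\rho(B)\qquad\text{for all }i\in S,\ B\in\mathcal B.$$

Its *cost* is $\rho([m])+\sum_iu_i$.

**Theorem 4.6.** *If $\mathcal B$ has a cover of cost at most $V$ and $\mathbb E[W_{\mathcal B}(S_0)]\ge\mu V$, then some ticket auction earns at least $c_1\mu^2V$, where $c_1=\varepsilon_0^2/75$.*

*Proof.* Let $M_\theta$ be the base auction that sells only bundles in $\mathcal B$, with boost equal to $-\theta$ times the total $\rho$-price of the items sold. Let $\Psi_\theta$ and $\mathrm{Rev}_\theta$ be its objective value and revenue on $S_0$. Withdrawing bidder $i$'s bundle $B_i$ shows that his rent is at most $v_i(B_i)-\theta\rho(B_i)$. So he pays at least $\theta\rho(B_i)$, and the rents $r_i$ of $M_1$ satisfy $r_i\le u_i$.

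For every $S_0$,

$$W_{\mathcal B}(S_0)\le\Psi_{\mu/4}+\frac{\mu V}4,\qquad\Psi_{\mu/4}\le\Psi_1+\frac4\mu\mathrm{Rev}_{\mu/4},\qquad\Psi_1\le\mathrm{Rev}_1+\sum_ir_i.$$

The first inequality holds because $\rho([m])\le V$. The second follows by evaluating the allocation of $M_{\mu/4}$ in the objective of $M_1$. The right side of the third is the welfare of $M_1$.

If both $M_{\mu/4}$ and $M_1$ earn less than $\mu^2V/16$ in expectation, these inequalities give $\mathbb E[\sum_ir_i]\ge\mu V/4$. Theorem 4.1 then applies to $M_1$ with $\varepsilon=\varepsilon_0\mu$. So it suffices to run $M_{\mu/4}$, $M_1$, and $M_1$ with tickets, each with probability $1/3$. $\square$

### 4.4 Arbitrary valuations

With complementarities, every cover for the family of all bundles may cost much more than $W(S)$. Cheap covers do exist once the bundles are fixed.

Call a family $\omega$ of pairwise disjoint nonempty bundles a *bundling*. Computing $W_\omega(S)$ is a maximum-weight bipartite matching problem. Fix an optimal dual solution and spread each bundle's dual price over its items. This gives a cover $(\rho^\omega,u^\omega)$ for $\omega$ of cost $W_\omega(S)\le W(S)$. By complementary slackness, an optimal matching gives each member $i$ value at least $u_i^\omega$. Therefore

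$$W_\omega(A)\ge\sum_{i\in A}u^\omega_i\qquad\text{for every }A\subseteq S.\tag{5}$$

Let $\theta=\mu/8$ and let $\xi\in\{0,1\}^S$ be uniformly random. For a set $T$ of bidders, choose a bundling $\omega$ and disjoint bundles $B_i\in\omega\cup\{\emptyset\}$ to maximize

$$\sum_{i\in T}\big(v_i(B_i)-\theta\rho^\omega(B_i)\big)-\theta\sum_{j\in S}\xi_ju^\omega_j.\tag{6}$$

The last sum ranges over the whole population and does not involve the bids. Maximizing the penalty terms over the bundlings that contain the sold bundles defines a boost, so (6) is the objective of a base auction $M^\xi$. Let $\Psi^\xi(T)$ be the maximum and let $\omega^\xi(T)$ be the selected bundling.

Let $Q$ contain each member of $S_0$ independently with probability $1/2$, independently of $\xi$. The quantity

$$H=\mathbb E\Big[\sum_{i\in S_0\setminus Q}u_i^{\omega^\xi(Q)}\Big]$$

measures how well the bundling selected for one half of the market suits the other half.

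**Lemma 4.7.** *If $H\le\mu W(S)/16$, then running $M^\xi$ on $Q$ earns at least $\mu^2W(S)/128$ in expectation.*

*Proof.* Fix $Q$, a bidder $i\in Q$, and all coordinates of $\xi$ other than $\xi_i$. Superscripts $0$ and $1$ indicate the value of $\xi_i$. Let $w^0,w^1$ be the values of his bundle, and let $p^0,p^1$ be his payments. Put

$$u^+=u_i^{\omega^0(Q)},\qquad u^-=u_i^{\omega^0(Q-i)}.$$

Start with the optimal outcome for $Q$ at $\xi_i=1$. Remove bidder $i$ and change $\xi_i$ to $0$. By the cover inequality, the penalties in (6) fall by at least $\theta w^1$. Hence

$$\Psi^0(Q-i)\ge\Psi^1(Q)-w^1+\theta w^1.$$

Evaluating the optimum for $Q-i$ at $\xi_i=0$ with $\xi_i=1$ gives $\Psi^1(Q-i)\ge\Psi^0(Q-i)-\theta u^-$. Together these yield

$$p^1\ge\theta w^1-\theta u^-.\tag{7}$$

Similarly, $\Psi^1(Q)\ge\Psi^0(Q)-\theta u^+$. We also have $\Psi^1(Q-i)\le\Psi^0(Q-i)$, and a bidder's value is at least his rent. So

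$$w^1\ge\Psi^1(Q)-\Psi^1(Q-i)\ge w^0-p^0-\theta u^+.\tag{8}$$

Apply (8) to half of the term $\theta w^1$ in (7). Since $p^0\ge0$ and $\theta\le1$,

$$p^0+p^1\ge\theta\,\frac{w^0+w^1}2-\frac{\theta^2}2u^+-\theta u^-.\tag{9}$$

Sum (9) over $i\in Q$ and take expectations. The left side becomes twice the expected revenue. We bound the three terms on the right.

* The terms $(w^0+w^1)/2$ sum in expectation to the expected welfare of $M^\xi$ on $Q$. The total penalty in (6) always lies in $[0,\theta W(S)]$, and $\mathbb E[W(Q)]\ge\mu W(S)/2$. So this welfare is at least $(\mu/2-\theta)W(S)$.
* Conditioning on $\xi_i=0$ at most doubles the expectation of a nonnegative variable. So the terms $u^+$ sum in expectation to at most $2\,\mathbb E[\sum_iu_i^{\omega^\xi(Q)}]\le2W(S)$.
* For the same reason, the terms $u^-$ sum in expectation to at most $2\,\mathbb E[\sum_{i\in Q}u_i^{\omega^\xi(Q-i)}]$. Given $S_0\ni i$, the set $Q-i$ is independent of the fair coin that decides whether $i\in Q$. This bound therefore equals $2H$.

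Twice the revenue is thus at least

$$\theta\big((\mu/2-2\theta)W(S)-2H\big)\ge\frac{\mu^2W(S)}{64}.\qquad\square$$

*Proof of Theorem 1.1.* If $H\le\mu W(S)/16$, set aside $S_0\setminus Q$ and run $M^\xi$ on $Q$ with no entry fees. Lemma 4.7 gives the bound.

Otherwise set aside $Q$, and announce $\xi$ and the bids of $Q$. Let $\omega=\omega^\xi(Q)$, and let $D'$ be the conditional distribution of $A=S_0\setminus Q$ given $(Q,\xi)$. A remaining bidder $i$ has belief $D'(\cdot\mid i\in A)$. The remaining market is therefore an instance of our model with distribution $D'$. Put

$$\mu'=\mathbb E_{A\sim D'}[W_\omega(A)]/W(S).$$

Theorem 4.6, with $\mathcal B=\omega$ and $V=W(S)$, gives conditional revenue at least $c_1(\mu')^2W(S)$. By (5), $\mathbb E[\mu']\ge H/W(S)>\mu/16$. By Jensen's inequality the revenue is at least $c_1\mu^2W(S)/256$. $\square$

### 4.5 Bidders with side information

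A bidder may know something about who has left. The guarantee degrades slowly with the amount he knows.

**Theorem 4.8.** *In the setting of Theorem 1.1, suppose each participant also privately observes a signal with at most $2^q$ possible values. The joint distribution of the signals and $S_0$ is arbitrary and commonly known. Then some ticket auction earns*

$$\Omega\left(\frac{\mu^2}{q+\log(2/\mu)}\right)W(S).$$

The proof is in Appendix A.

## 5 Learning an auction from samples

The construction in Theorem 4.6 uses $D$ only through the forecasts and the sets $N_i$. The true conditional probabilities may be hard to learn, but calibrated forecasts are easy to learn. In this section bidders still know $D$, and the seller has only samples.

**Theorem 5.1.** *Suppose the seller is given $\mu$, value oracles for $S$, and independent samples from $D$. Assume one of the following.*

1. *The valuations are monotone gross substitutes and $\mathbb E[W(S_0)]\ge\mu W(S)$.*
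2. *The valuations are arbitrary, and the seller is given an allocation $\alpha$ with $\mathbb E[\sum_{i\in S_0}v_i(\alpha_i)]\ge\mu W(S)$.*

*With time and samples polynomial in $n$, $m$, $1/\mu$, $\log(1/\zeta)$, and the bit length of the values, she can construct a ticket auction that, with probability at least $1-\zeta$, has expected revenue $\Omega(\mu^2)W(S)$. Given the bids and tickets, the auction runs in polynomial time.*

If every member has marginal participation probability at least $\mu$, an efficient allocation satisfies the second condition. One call to a winner determination routine then suffices.

*Proof.* In the first case let $\mathcal B$ contain all bundles. For gross substitutes, Walrasian prices exist [13], and these prices, demanded bundles, and efficient allocations can be computed in polynomial time from value oracles (see [17]). Take Walrasian prices $\rho$ for $S$ and put $u_i=\max_B(v_i(B)-\rho(B))$. This is a cover of cost $W(S)$. Running $M_\theta$ amounts to welfare maximization with an extra additive bidder $\theta\rho$, which is again a gross-substitutes problem.

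In the second case let $\mathcal B$ consist of the nonempty bundles of $\alpha$. Bipartite matching computes both $M_\theta$ and a cover of cost at most $W(S)$.

In both cases Theorem 4.6 applies with $V=W(S)$. It remains to find the forecasts and the sets $N_i$.

We learn the forecasts in the order $j=1,2,\dots$ by the method of [11]. Start from $\pi_j=0$ and repeat the following steps.

1. Using fresh samples, estimate $\mathbb E[(X_j-\pi_j)\tau]$ to within $\delta/4$ for each of the $O(n^2)$ tests (1) defined by the current $\pi_j$.
2. If every estimate has absolute value at most $3\delta/4$, stop. The forecast is calibrated.
3. Otherwise take a violating test $\tau$ and add $\pm\delta\tau/2$ to $\pi_j$, with the sign of its estimate. Clip the result to $[0,1]$ and round it down to a multiple of $\delta^2/16$.

In Step 3 the true expectation has absolute value at least $\delta/2$. The addition therefore lowers $\mathbb E[(X_j-\pi_j)^2]$ by at least $\delta^2/4$. Clipping does not raise this error, and rounding raises it by at most $\delta^2/8$. So there are at most $8/\delta^2$ updates for each $j$. Each update adds a constant number of operations to a circuit for the forecasts, and $\pi_j$ remains a function of $X_1,\dots,X_{j-1}$.

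Finally, estimate each $\mathbb E[y_id_j]$ to within $\varepsilon^3/2$ by running $M_1$ on fresh samples. Put $j$ in $N_i$ when the estimate exceeds $3\varepsilon^3/2$. These sets satisfy the inclusions required in Section 4.1.

All estimated variables lie in $[-1,1]$. By Hoeffding's inequality and a union bound, polynomially many samples make every estimate accurate with probability at least $1-\zeta$. $\square$

Estimation errors cannot harm incentives, because Proposition 2.1 holds for every menu and bidders choose their own tickets. The menus are described implicitly and have $n^{O(\log(2/\mu))}$ tickets, which is polynomial for fixed $\mu$. The running time above does not include a bidder's choice among them.

## 6 Conclusions and future research

For anonymous, ex post individually rational Bayesian auctions, a market that keeps a $\mu$ fraction of a known population's welfare supports revenue of $\Theta(\mu^2)$ times that welfare in the worst case. Complementarities and correlated departures affect only the constant.

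Several questions remain. What is the best constant? Can the guarantee of Theorem 1.1 be learned from polynomially many samples for arbitrary valuations, without either condition of Theorem 5.1? Is the dependence on side information in Theorem 4.8 tight? Finally, our auctions recognize members by their exact valuations. It would be useful to know how much of the guarantee survives when the seller knows the population only approximately.

## A Omitted proof from Section 4

*Proof of Theorem 4.8.* Signals do not affect bids, so only the analysis of tickets changes. We adapt Theorem 4.1 using the exact forecasts $\pi_j=\mathbb E[X_j\mid X_1,\dots,X_{j-1}]$. The $d_j$ are then orthogonal.

Let $E_{i,e}$ be the event that member $i$ participates and observes signal $e$, and let $y_{i,e}=y_i\mathbf 1\{E_{i,e}\}$. Redefine

$$N_i=\{j:\mathbb E[y_{i,e}d_j]>2^{-q}\varepsilon^3\text{ for some }e\},\qquad L=8^q\varepsilon^{-7}.$$

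The argument of Lemma 4.2 shows that each signal contributes at most $4^q\varepsilon^{-6}$ indices to $N_i$. So $|N_i|\le8^q\varepsilon^{-6}$, and Lemmas 4.2 and 4.3 still hold for the resulting set $C$.

Offer the flat-fee tickets with $|J|\le1$, and draw $t$ with density proportional to $1/t$ on $[\varepsilon^3,L]$. For these tickets $3\phi_J-2=\sum_{j\in J}d_j$ exactly. Fix $i\in C$, and let $F_e(t)$ be his best expected utility on the event $E_{i,e}$. The ticket $\{i\}$ gives

$$F_e(\varepsilon^3)\ge u_i\Big(\tfrac23\mathbb E[y_{i,e}]+\tfrac13\mathbb E[y_{i,e}b_i]-\varepsilon^3\Pr[E_{i,e}]\Big).$$

At $t=L$, a nonempty ticket can be useful only if its bet $j$ has $Lu_j<u_i$, and then $j<i$ and $j\notin N_i$. Hence

$$F_e(L)\le u_i\big(\tfrac23\mathbb E[y_{i,e}]+2^{-q}\varepsilon^3\big).$$

Apply the argument for (4) to each signal and sum over $e$. Since $\frac13u_i\mathbb E[y_ib_i]\ge g_i$, member $i$ pays at least $(g_i-2\varepsilon^3u_i)/\ln(L\varepsilon^{-3})$. By Lemma 4.3 and $\varepsilon\le1/30$, the total expected fees are at least

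$$\frac{\varepsilon^2V}{5\ln(L\varepsilon^{-3})}.$$

Theorem 4.6 therefore holds with the guarantee $\Omega(\mu^2V/(q+\log(2/\mu)))$.

Lemma 4.7 is unaffected. In the second case of the proof of Theorem 1.1, apply the new guarantee to the conditional joint distribution of $A$ and the signals. Since $\mathbb E[\mu']\ge\mu/16$, we have $\mathbb E[\mu'\mathbf 1\{\mu'\ge\mu/32\}]\ge\mu/32$, and so

$$\mathbb E\big[(\mu')^2\mathbf 1\{\mu'\ge\mu/32\}\big]\ge(\mu/32)^2.$$

On the event $\mu'\ge\mu/32$ we have $\log(2/\mu')\le\log(64/\mu)$, which gives the stated bound. $\square$
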